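# Sufficiency of the adjacency and Laplacian spectral embeddings for sparse random graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a sparse random dot product graph can be reconstructed exactly from any one column of its adjacency spectral embedding, and also from the first and any one other column of its Laplacian spectral embedding. When the average degree is of order $\Delta$, it suffices to know $O(\Delta\log n)$ binary digits of each entry, and this order is optimal. The result holds from the connectivity threshold up to $\Delta=\exp((\log n)^{1/4})$. Both embeddings are therefore asymptotically sufficient statistics in models of rank at least two. As a corollary, for a large class of stochastic blockmodels, the smallest clustering error attainable from either embedding is asymptotic to the Bayes risk given the whole graph. The main tool is a small-ball inequality for eigenvectors at scales far below every power of $1/n$.

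## 1 Introduction

A spectral embedding replaces a graph on $n$ vertices by $n$ points in $\mathbb R^d$, computed from the leading eigenvectors of the adjacency matrix or of the normalized Laplacian. Inference then proceeds from the points alone. It is natural to ask how much information this step discards, and which matrix discards less.

Sarkar and Bickel [15] compared the two embeddings through within-block variances. Tang and Priebe [16] pointed out that this criterion is tied to $K$-means, and asked instead for the smallest error of *any* procedure that sees only the embedding. They proved a central limit theorem for the rows of the Laplacian embedding and proposed the Chernoff information between the limiting normal laws as the answer. By that measure neither embedding dominates. The criterion has since been developed in [4, 13]. Sharp error rates and recovery thresholds are also known for particular spectral algorithms in particular blockmodels [1, 7, 18].

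These analyses approximate each row of the embedding by a linear statistic. They do not say what information the approximation error carries. We show that in sparse graphs it carries all the rest: **one leading adjacency eigenvector determines every edge, and so do two Laplacian eigenvectors.** The number of digits needed per vertex is of the same order as the length of its adjacency list. The optimal procedures for the two embeddings therefore perform alike, and as well as the optimal procedure for the graph.

Several results on reconstruction are related to ours. Graphs of maximum degree $k$ have specially constructed lossless embeddings of dimension $2k+1$ [5], and the leakage of edges from spectral embeddings is studied in [12]. Xiang [17] shows that almost all graphs are determined up to isomorphism by their full generalized spectrum. Under the extended Riemann hypothesis, a dense random symmetric sign matrix has an irreducible characteristic polynomial with high probability [8], in which case one exact eigenpair determines it by Galois conjugation. Quantitative non-degeneracy of eigenvector entries is known at polynomial scales for graphs of polynomially large degree [10], whereas we need scales and probabilities of order $n^{-C\Delta}$. We know of no earlier unconditional result in which boundedly many eigenvectors determine a random graph.

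The paper is organized as follows. Section 2 describes the model. Section 3 states the reconstruction results and sketches their proofs. Section 4 applies them to block recovery, and Section 5 discusses their limitations. Complete proofs are in the appendix.

## 2 Background and Setting

**Definition 1 (Random dot product graph).** Let $F$ be a distribution on $\mathbb R^d$ with support $\mathcal X$. Let $X_1,\dots,X_n$ be independent with law $F$, let $\mathbf X$ be the matrix with rows $X_i^\top$, and put $\mathbf P=(p_{ij})=\rho_n\mathbf X\mathbf X^\top$. Given $\mathbf X$, the adjacency matrix $\mathbf A$ is symmetric with zero diagonal and independent $\mathrm{Bernoulli}(p_{ij})$ entries above the diagonal.

Throughout, $F$ is fixed, $\mathbb E[X_1X_1^\top]$ has rank $d$, and $c_F\le x^\top y\le1$ for all $x,y\in\mathcal X$ and some $c_F>0$. This covers Erdős–Rényi graphs and all stochastic blockmodels whose block matrix is positive semidefinite with positive entries. We write
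$$\Delta=n\rho_n,\qquad \mu=\mathbb E X_1,\qquad \delta_-=\min_{x\in\mathcal X}x^\top\mu,\qquad \delta_+=\max_{x\in\mathcal X}x^\top\mu,$$
and we assume
$$\log n\le\Delta\le\exp\big((\log n)^{1/4}\big).\tag{2.1}$$

**Definition 2 (Spectral embeddings).** Let $\mathbf D$ be the diagonal matrix of degrees. Let $(\lambda_r,u_r)$ and $(\tilde\lambda_r,\tilde u_r)$ be orthonormal eigenpairs of $\mathbf A$ and of $\mathcal L(\mathbf A)=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$, in decreasing order of eigenvalue. The *adjacency spectral embedding* $\hat{\mathbf X}$ has columns $|\lambda_r|^{1/2}u_r$ for $r\le d$. The *Laplacian spectral embedding* $\breve{\mathbf X}$ has columns $|\tilde\lambda_r|^{1/2}\tilde u_r$ for $r\le d$.

A *signal vector* is a unit vector $u$ with $\mathbf Au=\lambda_ru$ for some $r\le d$, or with $\mathbf Au=\tilde\lambda_r\mathbf Du$ for some $2\le r\le d$.

**Remark.** Our results hold for every choice of signs and of bases within eigenspaces. For a connected graph, the first column of $\breve{\mathbf X}$ is a function of the degree sequence. This is why a second Laplacian column is needed below.

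## 3 Reconstruction results for spectral embeddings

Let $\|\cdot\|_{\max}$ denote the largest absolute entry of a matrix.

**Theorem 3.1.** *Fix $\kappa>0$. Let $\mathbf Y_n$ be any one column of $\hat{\mathbf X}$ or, if $d\ge2$, the first column of $\breve{\mathbf X}$ together with any one other column. For each of the following tolerances $\varepsilon$ and all large $n$, there is a map $\Phi_n$ such that, with the stated probability,*
$$\Phi_n(\mathbf Y)=\mathbf A\quad\text{for every }\mathbf Y\text{ with }\|\mathbf Y-\mathbf Y_n\|_{\max}\le\varepsilon .$$

*(a) For $\varepsilon=n^{-7\Delta}$, the probability is at least $1-ne^{-(\delta_--\kappa)\Delta}$. The map does not depend on $F$.*

*(b) For $\varepsilon=n^{-(1+\kappa)\delta_+\Delta}$, the probability tends to one, provided $\Delta/\log n\to\infty$.*

With $\kappa$ small, the probability in (a) tends to one whenever $\liminf\delta_-\Delta/\log n>1$, that is, above the connectivity threshold. A counting argument shows that the precision has the right order.

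**Proposition 3.2.** *Fix $\kappa\in(0,1)$. Suppose $r\le d$ columns of either embedding are rounded to multiples of $\varepsilon$, where $n^{-(1-\kappa)\|\mu\|^2\Delta/(2r)}\le\varepsilon\le1$. Then any map recovers $\mathbf A$ from the rounded columns with probability $o(1)$.*

**Remark.** Consider $G(n,\Delta/n)$ with $\Delta/\log n\to\infty$. The number of bits per entry at which the scaled Perron vector determines the graph lies between $(\frac12-o(1))\Delta\log_2n$ and $(1+o(1))\Delta\log_2n$.

Theorem 3.1 rests on the following inequality, our main technical result. Put
$$\ell=\big\lceil\exp\big((\log n)^{3/10}\big)\big\rceil ,$$
which exceeds every fixed power of $\Delta$ for large $n$.

**Theorem 3.3.** *Fix $\kappa>0$. There are a constant $C$ and events $\Omega_n$ with $\mathbb P(\Omega_n^c)\le\frac12ne^{-(\delta_--\kappa)\Delta}$ such that the following holds for large $n$. Let $i$ be a vertex. Let $s\in\{-1,0,1\}^n$ have at most $12\Delta$ nonzero entries, and be either deterministic or a function of the $i$-th row of $\mathbf A$. Then for every $\varepsilon\ge2^{-\ell}$,*
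$$\mathbb P\big(\Omega_n,\ s\ne0,\ \text{and some signal vector $u$ has }|s^\top u|\le\varepsilon\big)\le n^C\varepsilon .$$

### 3.1 Proof sketch for Theorem 3.1 and Theorem 3.3

The $i$-th row of $\mathbf A$ solves the subset-sum equation $a^\top u=\lambda u_i$. Theorem 3.3 and a union bound show that it is the only sparse $0/1$ solution. This gives Theorem 3.1.

For Theorem 3.3, we express $u$ through the resolvent $G=(\lambda\mathbf I-\mathbf A+\mathbf P)^{-1}$ and discretize $\lambda$. We then study the binary digits of $G_{kt}$ for random vertices $k,t$. The aim is to show that each digit is nearly a fair coin, even given the earlier digits and some side information, and even after conditioning the graph on a rare event. For digits in positions near $1.95\log_2n$, this follows from a Fourier estimate for a sum of independent variables.

The central step passes from positions $x$ and $x'$ to position $x+x'$. Delete some random edges, with endpoint list $T$, and let $G'$ be the new resolvent. Then
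$$G_{kt}=G'_{kt}-G'_{kT}\,\alpha\,G'_{Tt}$$
for a well-conditioned matrix $\alpha$. After revealing a moderate amount of information, $G'_{kt}$, $G'_{kT}$ and $G'_{Tt}$ become nearly independent. This is the pinning argument of [11, 14]. A bilinear form in two independent vectors that are random at scales $2^{-x}$ and $2^{-x'}$ is random at scale $2^{-x-x'}$. This is a Euclidean version of the inner-product extractor of [6]. About $\log_2\ell$ doublings reach position $\ell$.

Finally, if $|s^\top u|$ were small too often, a few resolvent entries could be predicted from others, contradicting the result on digits.

## 4 Subsequent Inference

Let $d\ge2$. By Theorem 3.1(a), every statistic of the graph agrees with a statistic of $\hat{\mathbf X}$, and with a statistic of $\breve{\mathbf X}$, each outside an event of probability $ne^{-(\delta_--\kappa)\Delta}$. Above the connectivity threshold, the optimal risks from the three observations therefore differ by $o(1)$ in every decision problem with bounded loss.

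For block recovery the optimal risk itself tends to zero, so a finer comparison is needed. Consider a stochastic blockmodel with block proportions $\pi_1,\dots,\pi_K>0$ and edge probabilities $\rho_n\mathbf B$. Assume $\mathbf B$ is positive semidefinite of rank $d$, with entries in $(0,1]$ and distinct rows. We allow $d<K$.

The risk of a procedure is its expected fraction of misassigned vertices after the best relabeling of the blocks. Let $R_G$, $R_{\rm ASE}$ and $R_{\rm LSE}$ be the smallest risks of procedures that observe $\mathbf A$, $\hat{\mathbf X}$ and $\breve{\mathbf X}$. Let
$$I_*=\min_{k\ne l}\ \max_{0\le t\le1}\sum_m\pi_m\big(tB_{km}+(1-t)B_{lm}-B_{km}^tB_{lm}^{1-t}\big)$$
be the Chernoff–Hellinger divergence of [2]. In this model $\delta_-=\min_k\sum_m\pi_mB_{km}$.

**Corollary 4.1.** *Suppose $d\ge2$, $\Delta/\log n\to\infty$ and $I_*<\delta_-$. Then*
$$\frac{R_{\rm ASE}}{R_G}\to1\qquad\text{and}\qquad\frac{R_{\rm LSE}}{R_G}\to1 .$$
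*The first limit also holds for $d=1$. The condition $I_*<\delta_-$ holds whenever $\max B_{kl}<4\min B_{kl}$.*

**Remark.** Take two equal blocks with $B_{11}=B_{22}=a$ and $B_{12}=b$, where $b<a<4b$. In the sparse limit, the ratio of the Gaussian Chernoff informations of the two embeddings is $1-\frac{3(a-b)^2}{4(a+b)^2}$; see [4, 16]. The ratio of their optimal risks nevertheless tends to one. Corollary 4.1 gives the same conclusion for unbalanced and rank-deficient models.

**Remark.** Suppose $d\ge2$ and $\Delta=a\log n$ with $a\delta_->1$. By Theorem 3.1(a), exact recovery of the blocks is possible from either embedding precisely when it is possible from the graph. By [2], it is possible if $aI_*>1$ and impossible if $aI_*<1$.

## 5 Summary and Conclusions

In the range (2.1), above the connectivity threshold and for rank at least two, neither spectral embedding loses information. Asymptotic differences between their optimal performances must therefore come from restricting the subsequent procedure, for example in precision or running time.

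The result is information-theoretic. Our decoder takes time $n^{O(\Delta)}$ and reads far more digits than standard floating point provides. It does not diminish the normal approximations of [16] as a guide to procedures such as Gaussian mixture clustering.

Three questions remain open. The first is whether a polynomial-time decoder exists. The second is the exact precision threshold, where our bounds differ by a factor of two for Erdős–Rényi graphs. The third is the case of denser graphs, including $\rho_n\equiv1$, which our proof does not cover.

## Appendix A Preliminary lemmas

The positive constants $c,C$ depend only on $F$ and $\kappa$, and $n$ is large. With probability $1-e^{-cn}$ we have $\mathbf X^\top\mathbf X\succeq cn\mathbf I$ and $\sum_{j\ne i}p_{ij}\ge(\delta_--\kappa/4)\Delta$ for every $i$. In Appendices A–C we fix such an $\mathbf X$ and write $\mathsf P$ for the conditional law of $\mathbf A$. Since $\|X_v\|\le1$, every $\gamma\in\mathbb R^d$ satisfies
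$$\|\mathbf X\gamma\|_\infty\le\|\gamma\|,\qquad\#\{v:|(\mathbf X\gamma)_v|\ge c\|\gamma\|\}\ge cn.\tag{A.1}$$

### A.1 Typical graphs and their resolvents

Let $L=\lceil\log_2\ell\rceil$, so that $L=o(\Delta^{2/3})$. For $0\le l\le L+2$, let $\mathcal G_l$ be the set of graphs with the following properties.

- (G1) All degrees lie in $[c_0\Delta-l,\,6\Delta]$.
- (G2) $\|\mathbf A-\mathbf P\|\le\Delta^{2/3}+l$.
- (G3) Every set of $k\le n/\Delta^{12}$ vertices spans at most $1.1k+\Delta/\sqrt{\log n}$ edges.
- (G4) The sum $\Sigma(\mathbf A)=\sum_{a\ne b}A_{ab}(1-p_{ab})/p_{ab}$ is within $(l+1)n^{7/4}$ of $n^2$.

Deleting a matching of at most $n^{1/10}$ edges maps $\mathcal G_l$ into $\mathcal G_{l+1}$.

**Lemma A.1.** *For a small enough constant $c_0$, $\mathsf P(\mathcal G_0^c)\le2ne^{-(\delta_--\kappa/2)\Delta}$. Moreover, there is $c_1>0$ such that on $\mathcal G_0$ we have $\lambda_r/\Delta\in[c_1,2]$ for $r\le d$, and $\tilde\lambda_r\in[c_1,1-c_1]$ for $2\le r\le d$.*

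*Proof.* By Chernoff's bounds, a given degree violates (G1) with probability at most $e^{-(\delta_--\kappa/2)\Delta}+2^{-6\Delta}$. We check that the other conditions fail with probability $e^{-\omega(\Delta)}$.

Since $\Delta\ge\log n$, the median of $\|\mathbf A-\mathbf P\|$ is $O(\sqrt\Delta)$ [9, Theorem 5.2]. By Talagrand's inequality, a deviation $t$ from the median has probability at most $4e^{-ct^2}$; see [3]. This handles (G2), and Bernstein's inequality handles (G4). The probability that (G3) fails for a given $k$ is at most
$$(en/k)^k(2k\rho_n)^{1.1k+\Delta/\sqrt{\log n}}\le2^{-k}(2k\rho_n)^{\Delta/\sqrt{\log n}}.$$
Sum this separately over $k\le\sqrt n$ and $k>\sqrt n$.

The claim on $\lambda_r$ follows from Weyl's inequality. Similarly, $\tilde\lambda_1,\dots,\tilde\lambda_d$ are within $O(\Delta^{-1/3})$ of the eigenvalues of $\rho_n\mathbf X^\top\mathbf D^{-1}\mathbf X$. Put $\bar{\mathbf D}=\operatorname{diag}(\mathbf P\mathbf 1)$. Since $\|(\mathbf A-\mathbf P)\mathbf 1\|_1\le n\Delta^{2/3}$, replacing $\mathbf D$ by $\bar{\mathbf D}$ changes this matrix by $O(\Delta^{-1/3})$. The resulting eigenvalues are at least $c$. They are also the nonzero eigenvalues of the stochastic matrix $\bar{\mathbf D}^{-1}\mathbf P$, whose entries are at least $c_F/n$. Hence all but the first are at most $1-c_F$. ∎

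We treat the two embeddings together. Fix a deterministic $z$ and set either
$$M=z\Delta\mathbf I-\mathbf A,\quad z\in[c_1,2],\quad\zeta=0,\qquad\text{or}\qquad M=z\mathbf D-\mathbf A,\quad z\in[c_1,1-c_1],\quad\zeta=z.$$
Put $G=(M+\mathbf P)^{-1}$. All estimates below are uniform in $z$ and $l$. On $\mathcal G_l$,
$$\|G\|\le C/\Delta,\qquad\max_u\sum_v|G_{uv}|\le n^{o(1)}.\tag{A.2}$$
To see this, note that $M+\mathbf P$ is a diagonal matrix with entries at least $c\Delta$, minus $\mathbf A-\mathbf P$. The $j$-th term of the resulting Neumann series has absolute row sums at most $\min(C^j,\sqrt n\,\Delta^{-j/4})$. These bounds sum to at most $n^{C/\log\Delta}$.

Adding an edge $e=(a,b)$ adds the matrix
$$J=\begin{pmatrix}\zeta&-1\\-1&\zeta\end{pmatrix}$$
to the corresponding $2\times2$ block of $M$. Suppose $\mathbf A$ is obtained from $\mathbf A'$ by adding vertex-disjoint edges $e_1,\dots,e_W$. Let $T$ list their endpoints, let $G'$ be the resolvent of $\mathbf A'$, and put $\mathbf J=\mathbf I_W\otimes J$. The Woodbury identity gives
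$$G=G'-G'_{\cdot T}\,\alpha\,G'_{T\cdot},\qquad\alpha=\mathbf J(\mathbf I+G'_{TT}\mathbf J)^{-1},\qquad\alpha G'_{T\cdot}=\mathbf JG_{T\cdot}.\tag{A.3}$$
The matrix $\alpha$ is symmetric, with singular values in $[c,3]$.

### A.2 Deleting random edges

Given $\mathbf A\in\mathcal G_l$ and $W\le n^{1/10}$, draw ordered edges $e_1,\dots,e_W$ of $\mathbf A$ independently, giving $e$ probability $(1-p_e)/(p_e\Sigma(\mathbf A))\asymp1/(n\Delta)$. Condition on their being vertex-disjoint, an event of probability $1-O(W^2/n)$. Delete them to obtain $\mathbf A'\in\mathcal G_{l+1}$. We call this *deleting $W$ edges*.

**Lemma A.2.** *Suppose the law of $\mathbf A$ is supported on $\mathcal G_l$ and is at most $\Lambda\mathsf P$. Then the law of $(\mathbf A',e_1,\dots,e_W)$ is symmetric in the $e_w$, and is at most $2\Lambda$ times the product of $\mathsf P$ and the uniform law on $([n]^2)^W$.*

*Proof.* We have $\mathsf P(\mathbf A)\prod_w(1-p_{e_w})/p_{e_w}=\mathsf P(\mathbf A')$. By (G4), $\Sigma(\mathbf A)^{-W}=(1+o(1))n^{-2W}$. ∎

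### A.3 The resolvent spreads sparse vectors

**Lemma A.3.** *Let $\mathbf A\in\mathcal G_l$.*

*(a) Let $y$ be a unit vector supported on $n^{o(1)}$ vertices, no two of which have a common neighbor. Then $|(Gy)_v|\ge n^{-0.98}$ for at least $n^{0.98-o(1)}$ vertices $v$.*

*(b) Let $s\in\{-1,0,1\}^n\setminus\{0\}$ have at most $12\Delta$ nonzero entries. Let $y=\gamma_0s+\mathbf X\gamma_1$, where $(\gamma_0,\gamma_1)\in\mathbb R^{1+d}$ is a unit vector. Then $|(Gy)_v|\ge n^{-3}$ for at least $n/\Delta^{14}$ vertices $v$.*

*Proof.* Write $y=y_0+\mathbf X\gamma_1$, with $\gamma_1=0$ in (a) and $y_0=\gamma_0s$ in (b). Put $w=Gy$. Then
$$Mw=y_0+\mathbf X\gamma,\qquad\gamma=\gamma_1-\rho_n\mathbf X^\top w.$$
The rows of $M$ have $\ell^1$ norm at most $12\Delta$. Let $S(\tau)=\{v:|w_v|>\tau\}$ and $\tau'=\tau/(C_1\Delta)$, where $C_1$ is a large constant. Abbreviate $S=S(\tau)$ and $S'=S(\tau')$, and suppose $|S'|\le n/\Delta^{14}$.

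Only $o(n)$ vertices lie in the support of $y_0$, in $S'$, or next to $S'$. At every other vertex, $|(\mathbf X\gamma)_v|\le12\Delta\tau'$. By (A.1),
$$\|\gamma\|\le\tau/4.\tag{A.4}$$

Call $v\notin S'$ *private* if it has exactly one neighbor $a$ in $S'$, and that neighbor is in $S$. At a private vertex, (A.4) gives
$$|y_0(v)+w_a|\le\tau/2<|w_a|.\tag{A.5}$$

Let $U$ be the set of neighbors of $S$ that lie outside $S'$ and are not private. Let $f_0$ count the edges inside $S'$, and $f_1\ge2|U|$ the edges between $S'$ and $U$. Applying (G3) to $S'\cup U$ gives $f_0+0.45f_1\le1.1|S'|+o(\Delta)$. The degrees in $S$ sum to at least $c\Delta|S|$, and at most $2f_0+f_1$ of this sum comes from edges not leading to private vertices. So, for a small constant $c_2$:

(∗) If $S\ne\emptyset$ and $|S'|\le\min(c_2\Delta|S|,n/\Delta^{14})$, there are more than $|S|$ private vertices.

In case (a), (A.5) forces every private vertex into the support of $y_0$. Each $a\in S$ has at most one neighbor there, so the conclusion of (∗) is impossible. Hence
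$$|S(\tau')|\ge\min\big(c_2\Delta|S(\tau)|,\ n/\Delta^{14}\big)\qquad\text{for all }\tau.\tag{A.6}$$
Iterate from $\tau_0=\|w\|_\infty/2\ge\|y\|_\infty/(26\Delta)\ge n^{-o(1)}$. Reaching any $\tau\in[n^{-3},\tau_0]$ takes $O(\log n/\log\Delta)=o(\log n)$ steps. Therefore
$$|S(\tau)|\ge\min\big(n^{-o(1)}/\tau,\ n/\Delta^{14}\big),\tag{A.7}$$
which proves (a).

In case (b), suppose $|S(n^{-3})|<n/\Delta^{14}$. Then $\|\gamma\|\le n^{-2}$ by (A.4). Also $\|w\|\le C(\sqrt\Delta+\sqrt n\|\gamma_1\|)/\Delta$, so
$$\|\gamma_1\|\le n^{-2}+\rho_n\|w\|_1\le2n^{-2}+\rho_n\sqrt n\,\Delta^{-7}\|w\|\le2n^{-2}+C\Delta^{-7}\big(\sqrt{\Delta/n}+\|\gamma_1\|\big).$$
Thus $\|\gamma_1\|\le n^{-1/2}$. It follows that $\|y\|_\infty\ge1/2$ and $\|w\|_\infty\le|\gamma_0|/2$. Since $y_0(v)\in\{0,\pm\gamma_0\}$, (A.5) is impossible, and there are no private vertices. So (A.6) and (A.7) hold again, contradicting the supposition. ∎

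## Appendix B The digits of the resolvent

Let $h=\lfloor10^{-3}\log_2n\rfloor$ and $x_0=\lfloor1.95\log_2n\rfloor$. Write $\mathrm e(x)=\exp(2\pi ix)$. Entropy $H$ and mutual information $I$ use natural logarithms. Write $[y]=2^{-3\ell}\lfloor2^{3\ell}y\rfloor$, applied entrywise to arrays. For $|y|\le n^2$, the rounded value $[y]$ has at most $e^{3\ell}$ possibilities.

The $j$-th digit of $y$ is $\lfloor2^jy\rfloor\bmod2$. The *predictability* of the $j$-th digit of a random variable $Y$, given side information $\mathcal F$, is
$$\operatorname{pred}_j(Y\mid\mathcal F)=\mathbb E\,\Big|\mathbb E\big[(-1)^{\lfloor2^jY\rfloor}\bigm|\lfloor2^{j-1}Y\rfloor,\mathcal F\big]\Big|.$$
This quantity increases with $\mathcal F$. It changes by at most twice the total variation distance when the joint law changes. The conditional entropy of the digit, given $\lfloor2^{j-1}Y\rfloor$ and $\mathcal F$, is at least $\log2-\operatorname{pred}_j(Y\mid\mathcal F)$.

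**Definition 3.** A random triple $(\mathbf A,\Gamma,(U_v)_{v\in[n]})$ is *$(l,m)$-admissible* if:

- the law of $\mathbf A$ is supported on $\mathcal G_l$ and is at most $e^m\mathsf P$;
- the *message* $\Gamma$ takes at most $e^{m^2}$ values;
- the *labels* $U_v$ take values in a common set of size at most $e^m$.

The joint law is otherwise arbitrary. Position $j$ is *$(l,m,\eta)$-unpredictable* if every such triple satisfies
$$\operatorname{pred}_j(G_{kt}\mid\Gamma,U_k,U_t)\le\eta,$$
where $(k,t)$ is uniform on $[n]^2$ and independent of the triple. An integer $x$ is *$(l,m,\eta)$-good* if every $j$ with $|j-x|\le3h$ is $(l,m,\eta)$-unpredictable.

**Proposition B.1.** *There is $j_0=O(\log n)$ such that every $j\in[j_0,\ell]$ is $(1,\ell^8,\ell^{-2})$-unpredictable.*

We prove this after three lemmas. Let $\mathcal T_j$ be the set of real $1$-periodic trigonometric polynomials bounded by $1$ whose frequencies satisfy $2^{j-h/4}\le|\theta|\le2^{j+h/4}$. By Bernstein's inequality, these are $2\pi2^{j+h/4}$-Lipschitz.

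**Lemma B.2.** *If $|Y|<1/2$ and $j\ge h$, then*
$$\operatorname{pred}_j(Y\mid\mathcal F)\le12\sup\mathbb Ef(Y)+C2^{-h/8},$$
*where the supremum is over $\mathcal F$-measurable choices of $f\in\mathcal T_j$.*

*Proof.* The left side equals $\mathbb Eg(Y)$ for an $\mathcal F$-measurable periodic function $g$ that takes opposite values $\pm1$ on the two halves of each dyadic interval of length $2^{1-j}$. Let $r=2^{-j-h/8}$, and let $g_+$ be $g$ plus twice the indicator of the $r$-neighborhood of $2^{-j}\mathbb Z$. Then $g_+(y')\ge g(y)$ whenever $|y-y'|\le r$. If $K_1$ is the Fejér kernel of degree $\lfloor2^{j+h/4}\rfloor$, it follows that $g\le g_+*K_1+C2^{-h/8}$.

Let $K_0$ be a de la Vallée Poussin kernel with multiplier $1$ on $|\theta|\le2^{j-h/4}$, with $\|K_0\|_1\le3$ and $\|K_0'\|_1\le C2^{j-h/4}$. After subtracting its mean, which is $O(2^{-h/8})$, the function $g_+$ has an antiderivative bounded by $C2^{-j}$. So $\|g_+*K_0\|_\infty\le C2^{-h/8}$. Finally, $\frac1{12}(g_+-g_+*K_0)*K_1\in\mathcal T_j$. ∎

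### B.1 The first window of digits

**Lemma B.3.** *Let $l\le L+1$ and $1\le m,1/\eta\le\exp((\log n)^{0.95})$. Every $j$ with $|j-x_0|\le4h$ is $(l,m,\eta)$-unpredictable.*

*Proof.* Take an admissible triple and delete $W=\lfloor n^{1/10}\rfloor$ edges. Let $N=\lceil C_2m/\eta^2\rceil=n^{o(1)}$, with $C_2$ a large constant. Let $K=(k_1,\dots,k_N)$ and $K'=(t_1,\dots,t_N)$ consist of independent uniform vertices. For $a\in[n]$, put $\xi_a=G'_{Ka}$ and $\omega_a=G'_{K'a}$, both in $\mathbb R^N$.

For $e=(a,b)$ with $a\ne b$, define
$$\alpha(e)=J(\mathbf I+G'_{ee}J)^{-1},\qquad\Xi(e)=\sum_{x,y\in\{a,b\}}\alpha(e)_{xy}\,\xi_x\omega_y^\top,$$
where $G'_{ee}$ is the $2\times2$ block on $\{a,b\}$. Set $\Xi(e)=0$ if $a=b$. Let
$$S=G'_{KK'}-\sum_{w\le W}\Xi(e_w).$$

*Step 1: $S$ approximates $G_{KK'}$.* Let $\varpi$ be the sum of $|G_{xy}|$ over endpoints $x,y$ of different deleted edges. By (A.2), $\mathbb E\varpi\le W^2n^{-1+o(1)}$. The identity $G'_{TT}=G_{TT}(\mathbf I-\mathbf JG_{TT})^{-1}$ shows that $G'_{TT}$ is within $C\varpi$ of its block-diagonal part. Hence $\|\alpha-\bigoplus_w\alpha(e_w)\|\le C\varpi$. Given $\mathbf A$ and the deleted edges, $\mathbb E\|G'_{k_iT}\|\le Wn^{-1+o(1)}$. So (A.3) gives
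$$\mathbb E|G_{k_it_{i'}}-S_{ii'}|\le W^4n^{-3+o(1)}\le n^{-5/2}.\tag{B.1}$$

*Step 2: a Fourier bound.* Call $(\mathbf A',K,K')$ *regular* if $\mathbf A'\in\mathcal G_{l+1}$ and both of the following hold.

- Each of $K,K'$ consists of distinct vertices, no two with a common neighbor.
- At most $n^{0.9795}$ vertices $a$ have both $\|\xi_a\|\ge n^{-0.98}$ and $\|\omega_a\|\ge n^{-0.999}$, and likewise with $\xi,\omega$ exchanged.

By (A.2), the counts in the second condition have mean at most $n^{0.979+o(1)}$. Regularity therefore fails with probability at most $n^{-c}$.

Fix a regular triple and an $N\times N$ matrix $\Theta$ with $n^{1.945}\le\|\Theta\|\le n^{1.955}$. Put $\psi(e)=\operatorname{tr}\Theta^\top\Xi(e)$. By (A.2), at most $n^{0.979+o(1)}$ vertices have $\max(\|\xi_a\|,\|\omega_a\|)>n^{-0.979}$. Applying Lemma A.3(a) to the top left singular vector of $\Theta$ thus gives at least $n^{0.98-o(1)}$ vertices $a$ with
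$$\|\Theta^\top\xi_a\|\ge\|\Theta\|n^{-0.98},\qquad\|\xi_a\|\le n^{-0.979},\qquad\|\omega_a\|\le n^{-0.999}.$$
For each such $a$, applying it to the direction of $\Theta^\top\xi_a$ gives at least $n^{0.98-o(1)}$ vertices $b$ with
$$|\xi_a^\top\Theta\omega_b|\ge\|\Theta\|n^{-1.96},\qquad\|\omega_b\|\le n^{-0.979},\qquad\|\xi_b\|\le n^{-0.999}.$$
For these pairs $e=(a,b)$, we have $\alpha(e)_{ab}=-1+o(1)$, while the other three terms of $\psi(e)$ are $O(\|\Theta\|n^{-1.978})$. So $cn^{-0.015}\le|\psi(e)|\le Cn^{-0.003}$ for a fraction at least $n^{-0.04-o(1)}$ of all pairs.

On the other hand, (A.2) gives $|\psi(e)|\le n^{-0.04}$ for at least half of all pairs. For independent uniform pairs $e,e'$, it follows that
$$|\mathbb E\,\mathrm e(\psi(e))|^2=\mathbb E\cos2\pi(\psi(e)-\psi(e'))\le1-n^{-0.07-o(1)}.$$
Let $\mathbb E_0$ denote expectation over independent uniform $e_1,\dots,e_W$. Then
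$$|\mathbb E_0\,\mathrm e(\operatorname{tr}\Theta^\top S)|\le\exp(-n^{0.02}).\tag{B.2}$$

*Step 3: moments.* Fix functions $f_{ii'}\in\mathcal T_j$. Put $\bar f=N^{-2}\sum_{i,i'}f_{ii'}(S_{ii'})$ and $\nu=\lceil4Nm\rceil$, and expand $\bar f^{\,2\nu}$. If some index pair occurs exactly once in a product, every frequency matrix in the Fourier expansion of that product lies in the range covered by (B.2). The coefficients have total modulus at most $n^{4\nu}=\exp(n^{o(1)})$, so these products are negligible. At most $\binom{N^2}{\nu}\nu^{2\nu}\le(eN^2\nu)^\nu$ products remain. Hence
$$\mathbb E_0\bar f^{\,2\nu}\le2(e\nu/N^2)^\nu.$$

Now let $f_{ii'}$ be chosen by a fixed rule from $(\Gamma,U_{k_i},U_{t_{i'}})$. There are at most $e^{m^2+2Nm}$ possible arrays of functions. Summing over them and using Lemma A.2 gives
$$\mathbb E\big[\bar f^{\,2\nu};\text{ regular}\big]\le4(e^2\nu/N^2)^\nu.$$
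Together with (B.1), this shows that $\mathbb Ef(G_{kt})\le C\sqrt{m/N}+n^{-c}$ whenever $f\in\mathcal T_j$ is chosen from $(\Gamma,U_k,U_t)$. Lemma B.2 completes the proof. ∎

### B.2 Adding two positions

**Lemma B.4.** *Let $l\le L$, and let $m\ge1$ and $q\ge\ell$ be integers with $mq^{25}\le\exp((\log n)^{0.95})$. Suppose $x,x'\ge x_0$ are $(l+1,mq^{25},1/q)$-good and $x+x'\le\ell$. Then $x+x'$ is $(l,m,\ell/q)$-good.*

*Proof.* Let $|j-x-x'|\le3h$. Write $j=a+a'+h$ with integers $a\in[x-3h,x+h]$ and $a'\in[x'-3h,x'+h]$. The hypothesis then covers the positions $a+1,\dots,a+2h$ and $a'+1,\dots,a'+2h$. Set
$$W=mq^5,\qquad W_0=6mq^2,\qquad R=3q^3,\qquad N=mq^{23}.$$

Take an $(l,m)$-admissible triple and delete $W$ edges. Conditionally on $\mathbf A'$, draw $R$ independent copies of the deleted edges, message and labels. The $r$-th copy has endpoint list $T^r$, matrix $\alpha^r$, resolvent $G^r$, message $\Gamma^r$ and labels $U^r_v$. Each copy, with its edges added to $\mathbf A'$, has the law of the original triple. Put
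$$Z_r(v)=\big(U^r_v,[G'_{vT^r}]\big),\qquad Z(v)=(Z_1(v),\dots,Z_R(v)).$$
The vector $Z(v)$ takes at most $\exp(mq^{10})$ values.

*Step 1: decoupling.* Let $k,t,v_1,v_2,\dots$ be independent uniform vertices. Define
$$\Gamma_g=\big((\Gamma^r,[\alpha^r])_{r\le R},\ Z(v_1),\dots,Z(v_g)\big).$$
By the chain rule, $\sum_gI(Z(v_{g+1});Z(t)\mid\Gamma_g)\le mq^{10}$. So some deterministic $g<mq^{12}$ satisfies $I(Z(k);Z(t)\mid\Gamma_g)\le q^{-2}$.

Let $Y_0=[G'_{kt}]$ and $\mathcal H_r=(\Gamma_g,Z_{<r}(k),Z_{<r}(t))$. The chain rule also gives
$$\sum_{r\le R}I\big(Y_0;Z_r(k),Z_r(t)\mid\mathcal H_r\big)\le H(Y_0)\le3\ell.$$
Fix an $r$ whose term is at most $q^{-2}$. For this $r$,
$$I(Z_r(k);Z_r(t)\mid\mathcal H_r)\le I(Z(k);Z(t)\mid\Gamma_g)\le q^{-2}.$$
By Pinsker's inequality, the law of $(\mathcal H_r,Y_0,Z_r(k),Z_r(t))$ is within total variation $1/q$ of the *decoupled law*. Under that law, the last three variables are independent given $\mathcal H_r$ and keep their conditional marginals.

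*Step 2: the row $G'_{kT^r}$ has nearly full entropy in its window.* Write $T=T^r$, $V_v=Z_{<r}(v)$ and $\Gamma^*=(\Gamma_g,Z_{<r}(t))$. Then $\mathcal H_r=(\Gamma^*,V_k)$, and $\Gamma^*$ takes at most $\exp(m^2q^{23})$ values. Let $\mathcal C_v=\lfloor2^aG'_{vT}\rfloor$. Let $\mathcal B_v$ list the $4hW$ digits of the entries of $G'_{vT}$ in positions $a+1,\dots,a+2h$. We claim that
$$H(\mathcal B_k\mid\mathcal C_k,\mathcal H_r,U^r_k)\ge4hW\log2-ChW/q.\tag{B.3}$$

Let $\mathcal O$ consist of $\mathbf A'$ and the first $r-1$ copies; it determines all the $V_v$. Let $e_1,\dots,e_W$ be the edges of copy $r$. The numbers $2\log n-H(e_w\mid\mathcal O,e_{<w})$ are nonnegative, and nondecreasing in $w$ by symmetry. By Lemma A.2 their sum is at most $2m$. So the one with index $W-W_0$ is at most $2m/W_0$.

Let $T'$ list the endpoints of the first $W-W_0$ edges, and let $v$ be any one entry of $T'$. By symmetry and Pinsker's inequality, replacing $v$ by an independent uniform vertex changes the law of $(\mathcal O,T')$ by at most $1/(2q)$ in total variation.

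Take new independent uniform vertices $K=(k_1,\dots,k_N)$, and consider the entry of $G'_{KT'}$ in position $(k_i,v)$. All other rounded entries of this matrix, and $V_K=(V_{k_1},\dots,V_{k_N})$, can be read from the message and the labels at $u=k_i$ and $u=v$ given by
$$\big([G'_{K\setminus k_i,\,T'\setminus v}],\ V_{K\setminus k_i}\big)\qquad\text{and}\qquad u\mapsto\big(V_u,\ [G'_{u,T'\setminus v}],\ [G'_{u,K\setminus k_i}]\big).$$
With $\mathbf A'$, these form an $(l+1,mq^{25})$-admissible triple. Hence each window digit of $G'_{k_iv}$ has predictability at most $2/q$, given the other rounded entries and $V_K$. Let primes denote restriction to the columns $T'$. The chain rule gives
$$H(\mathcal B'_K\mid\mathcal C'_K,V_K)\ge4h(W-W_0)N(\log2-2/q).$$

Conditioning further on the rest of $\mathcal C_K$, on $\Gamma^*$ and on $U^r_K$ lowers this entropy by at most $6\ell W_0N+m^2q^{23}+mN$. By subadditivity, the resulting entropy is at most $N$ times the left side of (B.3). Dividing by $N$ proves (B.3).

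Call $Z_r(k)$ *exceptional* if the conditional probability $\varrho$ of the observed $\mathcal B_k$, given $(\mathcal C_k,\mathcal H_r,U^r_k)$, exceeds $e^{2W}2^{-4hW}$. By (B.3), $\log(2^{4hW}\varrho)$ has mean at most $ChW/q$. Its negative part has mean at most $1$. So $Z_r(k)$ is exceptional with probability at most $Ch/q$. The same holds for $Z_r(t)$, with $a'$ in place of $a$.

*Step 3: the bilinear estimate.* Work under the decoupled law. Put $\xi=[G'_{Tk}]$, $\omega=[G'_{Tt}]$ and $\bar\alpha=[\alpha^r]$. Condition on
$$\mathcal H_r,\quad Y_0,\quad U^r_k,\quad U^r_t,\quad\lfloor2^a\xi\rfloor,\quad\lfloor2^{a'}\omega\rfloor.$$
Then $\bar\alpha$ is fixed, and $\xi,\omega$ are independent. Let $\mathsf m,\mathsf m'$ be their conditional laws restricted to non-exceptional values. These are supported on cubes in $\mathbb R^{2W}$ of sides $2^{-a}$ and $2^{-a'}$. We claim that for $2^{j-h/4}\le|\theta|\le2^{j+h/4}$,
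$$\Big|\iint\mathrm e(\theta\,\xi^\top\bar\alpha\,\omega)\,d\mathsf m\,d\mathsf m'\Big|\le2\big(C2^{a+a'}/|\theta|\big)^W\le2^{-W}.\tag{B.4}$$

Translate both cubes to the origin. This only introduces unimodular factors depending on $\xi$ alone or on $\omega$ alone. Let $\bar\xi$ be uniform in the dyadic cube of side $2^{-a-2h}$ containing $\xi$, and define $\bar\omega$ likewise. Under $\mathsf m$, the density of $\bar\xi$ is at most $(e2^a)^{2W}$, and similarly for $\bar\omega$.

The difference
$$\theta\,\xi^\top\bar\alpha\,\omega-\theta\,\bar\xi^\top\bar\alpha\,\bar\omega=\theta(\xi-\bar\xi)^\top\bar\alpha\,\omega+\theta\,\bar\xi^\top\bar\alpha(\omega-\bar\omega)$$
is a sum of $8W^2$ products of a function of $(\xi,\bar\xi)$ and a function of $(\omega,\bar\omega)$. Each product is bounded by $C2^{-3h/4}$, and $W^22^{-3h/4}\to0$. Expanding the exponential of this difference in a power series therefore writes it as a combination of products of two such functions, each bounded by $1$, with coefficients of total modulus at most $2$.

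After integrating out $\xi$ and $\omega$, each term has the form
$$\iint g_1(\bar\xi)\,g_2(\bar\omega)\,\mathrm e(\theta\,\bar\xi^\top\bar\alpha\,\bar\omega)\,d\bar\xi\,d\bar\omega,\qquad\|g_1\|_2\le(e2^a)^W,\quad\|g_2\|_2\le(e2^{a'})^W.$$
By Plancherel's theorem, its modulus is at most $|\det(\theta\bar\alpha)|^{-1/2}\|g_1\|_2\|g_2\|_2$. This proves (B.4).

Now let $f\in\mathcal T_j$ be chosen from $(\Gamma^r,U^r_k,U^r_t)$. It is fixed by our conditioning. Its Lipschitz constant and the total modulus of its Fourier coefficients are both at most $2^{2\ell}$. By (A.3),
$$|G^r_{kt}-(Y_0-\xi^\top\bar\alpha\,\omega)|\le n2^{-3\ell}.$$
Combining the three steps gives
$$\mathbb Ef(G^r_{kt})\le n2^{-\ell}+2/q+Ch/q+2^{2\ell-W}\le Ch/q.$$
Since $h=o(\ell)$ and $2^{-h/8}=o(1/q)$, Lemma B.2 completes the proof. ∎

### B.3 Proof of Proposition B.1

Set $\eta_l=\ell^{-l-1}$, $m_1=\ell^8$ and $m_{l+1}=m_l\eta_{l+1}^{-25}$. Then
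$$\log m_{L+1}=O(L^2\log\ell)=O((\log n)^{0.9}),$$
so Lemmas B.3 and B.4 apply at every level. By Lemma B.3, every integer in $[x_0,x_0+h]$ is $(l,m_l,\eta_l)$-good for $1\le l\le L+1$.

Apply Lemma B.4 with $q=1/\eta_{l+1}$, and use downward induction on $l$. Every integer up to $\ell$ that is a sum of at most $2^{L+1-l}$ integers from $[x_0,x_0+h]$ is $(l,m_l,\eta_l)$-good. At $l=1$, these sums include every integer from $j_0=x_0\lceil x_0/h\rceil$ to $\ell$. ∎

## Appendix C Proof of Theorem 3.3

Let $i$ and $s$ be as in the theorem, and let $\Psi=[\,s\mid\mathbf X\,]\in\mathbb R^{n\times(d+1)}$.

**Proposition C.1.** *Fix $z$, a unit vector $\beta\in\mathbb R^{d+1}$ and a vector $\tau\in\mathbb R^{d+1}$. For $\varepsilon\ge2^{-\ell}$, the event*
$$\mathcal E=\{\mathbf A\in\mathcal G_0,\ s\ne0,\ \|\Psi^\top G\Psi\beta-\tau\|\le\varepsilon\}$$
*has probability $p_*\le n^C\varepsilon^{d+1}$ under $\mathsf P$.*

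*Proof.* We may assume that $\varepsilon=2^{-j_1}$ with $j_0\le j_1\le\ell$, and that $p_*\ge\varepsilon^{d+1}$.

Draw $\mathbf A$ from $\mathsf P(\cdot\mid\mathcal E)$ and delete $W=\ell^3$ edges. Hide them in a pool of $N=\ell^6$ ordered pairs $f_1,\dots,f_N$ as follows. Choose a uniform injection $\sigma:[W]\to[N]$, set $f_{\sigma(w)}=e_w$, and fill the other places with independent uniform pairs.

Write $\Pi=(\mathbf A',f_1,\dots,f_N)$ and $\iota=(\sigma(1),\dots,\sigma(d+2))$. At least half of all maps $[W]\to[N]$ are injective. So Lemma A.2 gives
$$\operatorname{law}(\Pi,\sigma)\le\frac4{p_*}\ \mathsf P\otimes\operatorname{unif}\big(([n]^2)^N\big)\otimes\operatorname{unif}\big([N]^W\big).\tag{C.1}$$

*Step 1: valid maps.* For an ordered edge $e=(a,b)$ of $\mathbf A$, let $g(e)\in\mathbb R^{d+1}$ be $\zeta$ times row $a$ of $G\Psi$, minus row $b$. Call a map $\sigma'\in[N]^W$ *valid for $\Pi$* if the pairs $e_w=f_{\sigma'(w)}$ satisfy three conditions.

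- They are vertex-disjoint non-edges of $\mathbf A'$, each with distinct endpoints, and they avoid $i$.
- Adding them to $\mathbf A'$ gives a graph in $\mathcal E$.
- In that graph,
$$|\beta^\top g(e_1)|\ge n^{-4},\qquad|\det(g(e_2),\dots,g(e_{d+2}))|\ge n^{-4(d+1)}.\tag{C.2}$$

Fix $\mathbf A\in\mathcal E$ and a unit vector $\gamma\in\mathbb R^{d+1}$. By Lemma A.3(b), at least $n/\Delta^{14}$ entries of $G\Psi\gamma$ have modulus at least $n^{-3}$. Since $J^{-1}$ is bounded, every edge at such a vertex has an orientation $e$ with $|\gamma^\top g(e)|\ge n^{-4}$. A sampled edge therefore has this property with probability at least $\Delta^{-C}$.

Apply this first with $\gamma=\beta$, and then successively with $\gamma$ orthogonal to the columns of the determinant already drawn. Disjointness and avoiding $i$ affect the probability by $O(W^2/n)$. So the true $\sigma$ is valid with probability at least $\Delta^{-C}$.

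Let $\vartheta(\Pi,\iota)$ be the fraction of valid maps among the maps that begin with $\iota$. By (C.1), the probability that $\sigma$ is valid while $\vartheta(\Pi,\iota)<p_*/n$ is at most $4/n$. Thus
$$\mathbb P\big(\vartheta(\Pi,\iota)\ge p_*/n\big)\ge\Delta^{-C}.\tag{C.3}$$

*Step 2: a short list for $d+1$ resolvent entries.* From now on $\Psi$ is computed from $\mathbf A'$. Adding the edges of a valid map does not change it, because they avoid $i$.

Let $a_0,\dots,a_{d+1}$ be the first endpoints of the pool pairs in the places $\iota$, and put
$$y=(G'_{a_0a_1},\dots,G'_{a_0a_{d+1}}).$$
Let the data $\mathcal D$ consist of $\iota$ and the rounded values of the following, indexed by places in the pool:

- the matrix $\Psi^\top G'\Psi$;
- the rows of $G'\Psi$ at all endpoints in the pool;
- the entries of $G'$ between endpoints in the pool, except those forming $y$ and their transposes.

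Fix a valid map beginning with $\iota$, with endpoint list $T$. By (A.3), $\Psi^\top G\Psi\beta$ is a fixed smooth function of $\Psi^\top G'\Psi$, $(G'\Psi)_T$ and $G'_{TT}$. Its first two derivatives are at most $n^C$ on the convex region where $\|G'_{TT}\|\le1/4$ and the other entries are at most $n^2$.

Since $d\alpha=-\alpha\,(dG'_{TT})\,\alpha$, the last identity of (A.3) shows that the derivative of this function in $y_r$ is
$$\big[(\beta^\top g(e_1))\,\mathbf I+g(e_1)\beta^\top\big]\,g(e_{r+1}).$$
Its Jacobian determinant in $y$ is therefore
$$2\,(\beta^\top g(e_1))^{d+1}\det(g(e_2),\dots,g(e_{d+2})).$$
By (C.2), the inverse of the Jacobian has norm at most $n^C$.

Consider two realizations of $\Pi$ with the same $\mathcal D$, for both of which the same map is valid. In both, the function is within $\varepsilon$ of $\tau$. Taylor's formula gives
$$\|y-\tilde y\|\le n^C\big(\varepsilon+2^{-3\ell}+\|y-\tilde y\|^2\big).$$
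So the two values are either within $n^{C'}\varepsilon$ of each other or at least $n^{-C'}$ apart. For a given $\mathcal D$ and a given map, the possible values of $y\in[-1,1]^{d+1}$ thus meet at most $n^C$ dyadic cubes of side $\varepsilon$.

Let $\mathrm{List}(\mathcal D)$ consist of the cubes that arise for at least a fraction $p_*/n$ of the maps beginning with $\iota$. Double counting and (C.3) give
$$|\mathrm{List}(\mathcal D)|\le n^C/p_*,\qquad\mathbb P\big(y\text{ lies in a cube of }\mathrm{List}(\mathcal D)\big)\ge\Delta^{-C}.\tag{C.4}$$

*Step 3: the entries are unpredictable.* By (C.1), the mean relative entropy of the law of $\sigma$ given $\Pi$, with respect to the uniform law on $[N]^W$, is at most $\log(4/p_*)\le C\ell$. Relative entropy with respect to a product measure is superadditive, and the coordinates of $\sigma$ are exchangeable given $\Pi$. So the corresponding quantity for $\iota$ is at most $C\ell/W=C/\ell^2$. At a cost of $C/\ell$ in total variation, we may therefore take $\iota$ uniform and independent of $(\Pi,\sigma)$.

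With probability $1-O(W/N)$, the places $\iota$ are then distinct and outside the range of $\sigma$. At this further cost, we may take $a_0,\dots,a_{d+1}$ to be independent uniform vertices, independent of $\mathbf A'$, of $\iota$ and of all other endpoints in the pool.

Fix $r$, and let $V$ list the endpoints in the pool other than $a_0$ and $a_r$. The data $\mathcal D$ and the values $[y_{r'}]$ for $r'\ne r$ can be read from the message and the labels at $u=a_0$ and $u=a_r$ given by
$$\big(\iota,[\Psi^\top G'\Psi],[(G'\Psi)_V],[G'_{VV}]\big)\qquad\text{and}\qquad u\mapsto\big([G'_{uu}],[G'_{uV}],[(G'\Psi)_u]\big).$$
With $\mathbf A'$, these form a $(1,\ell^8)$-admissible triple.

Apply Proposition B.1 to the digits of $y_1,\dots,y_{d+1}$ in positions $j_0+1,\dots,j_1$, one at a time. Up to total variation $(d+1)/\ell$, these digits are independent fair coins, independent of $\mathcal D$ and $\lfloor2^{j_0}y\rfloor$. Hence (C.4) yields
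$$\Delta^{-C}\le\frac C\ell+\frac{n^C}{p_*}\big(2^{j_0}\varepsilon\big)^{d+1}.$$
Since $\ell$ exceeds every fixed power of $\Delta$ and $2^{j_0}\le n^C$, the proposition follows. ∎

*Proof of Theorem 3.3.* Let $\Omega_n$ be the event that $\mathbf X$ is as in Appendix A and $\mathbf A\in\mathcal G_0$. Lemma A.1 gives the bound on $\mathbb P(\Omega_n^c)$.

On $\Omega_n$, a signal vector $u$ satisfies $Mu=0$ for one of the two forms of $M$ and some allowed $z$. Thus
$$u=G\mathbf Pu=\rho_nG\mathbf X\mathbf X^\top u.$$
Put $t=\rho_n\|\mathbf X^\top u\|$. The display shows that $t\ge n^{-1/2}$. With $\gamma=\mathbf X^\top u/\|\mathbf X^\top u\|$, we have $u=tG\mathbf X\gamma$. So $|s^\top u|\le\varepsilon$ implies
$$\big\|\Psi^\top G\mathbf X\gamma-(0,\gamma/\rho_n)\big\|\le\sqrt n\,\varepsilon.$$

The left side is $n^2$-Lipschitz in $(z,\gamma)$. This pair ranges over an interval times the unit sphere of $\mathbb R^d$, a set with an $\varepsilon$-net of size $C\varepsilon^{-d}$ for $\varepsilon\le1$. Apply Proposition C.1 at each point of the net, with $\beta=(0,\gamma)$ and tolerance $2n^2\varepsilon$. The total probability is at most
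$$C\varepsilon^{-d}\,n^C(2n^2\varepsilon)^{d+1}\le n^{C'}\varepsilon.\qquad∎$$

## Appendix D Proofs of Theorem 3.1, Proposition 3.2 and Corollary 4.1

*Proof of Theorem 3.1.* We may assume $\kappa\le1$. Let $k=6\Delta$ in case (a), and $k=(1+\kappa/2)\delta_+\Delta$ in case (b). In case (a), all degrees are at most $k$ on $\Omega_n$. In case (b), this holds with probability $1-o(1)$ by Chernoff's bound, and we take $\Omega_n$ for a parameter smaller than $\delta_-$, so that $\mathbb P(\Omega_n)\to1$. We work on these events.

*Adjacency embedding.* A column $x=\lambda^{1/2}u$ satisfies $\mathbf Ax=\|x\|^2x$. If $\|y-x\|_\infty\le\varepsilon$, the $i$-th row $A_i$ therefore solves
$$\big|a^\top y-\|y\|^2y_i\big|\le n\varepsilon.$$
The decoder returns, for each $i$, a solution $a\in\{0,1\}^n$ with at most $k$ ones. A solution $a\ne A_i$ would give $|(A_i-a)^\top u|\le n^2\varepsilon$.

Apply Theorem 3.3 with $s=A_i-a$ for each of the at most $2n^{k+1}$ pairs $(i,a)$. The probability that any wrong solution exists, for any admissible $y$, is at most $n^{k+C}\varepsilon$. In case (a) this equals $n^{C-\Delta}=o(e^{-\Delta})$. In case (b) it is $o(1)$.

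*Laplacian embedding.* The first column has entries $\pm(D_{vv}/\operatorname{tr}\mathbf D)^{1/2}$. The ratios of the degrees are fractions with denominators at most $6\Delta$, so they are determined exactly at tolerance $\varepsilon$. They determine the degrees unless the degrees have a common divisor $g$ with $2\le g\le6\Delta$.

To exclude this, condition on the edges among the first $\lfloor n/2\rfloor$ vertices. The degrees of those vertices are then independent. Each has a unimodal law with atoms of size $o(1)$, so it is divisible by $g$ with probability at most $2/3$. A common divisor therefore has probability at most $e^{-cn}$.

Once $\mathbf D$ is known, another column $x$ gives $\varphi=\mathbf D^{-1/2}x$. This is a multiple of a signal vector, has norm at least $c\Delta^{-1/2}$, and satisfies $\mathbf A\varphi=\|x\|^2\mathbf D\varphi$. The same decoding argument applies to this equation. ∎

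*Proof of Proposition 3.2.* The entries of either embedding are at most $\sqrt n$ in modulus. So the rounded columns take at most
$$(3n/\varepsilon)^{nr}\le n^{(1-\kappa+o(1))\|\mu\|^2n\Delta/2}$$
values. With probability $1-o(1)$, the graph has at least $E_0=(1-\kappa/2)\|\mu\|^2n\Delta/2$ edges. Each such graph has probability at most $\rho_n^{E_0}=n^{-(1-o(1))E_0}$. The graphs of this kind in the range of any decoder therefore have total probability $o(1)$. ∎

*Proof of Corollary 4.1.* By Theorem 3.1(a), both $R_{\rm ASE}$ and $R_{\rm LSE}$ lie between $R_G$ and $R_G+ne^{-(\delta_--\kappa)\Delta}$. Choose $\kappa<\delta_--I_*$. Since $\log n=o(\Delta)$, it suffices to show that $R_G\ge e^{-(I_*+o(1))\Delta}$.

The risk of a procedure is at least $1/n$ times the probability that its partition is not exact. An exact partition, together with the blocks of vertices $2,\dots,n$, reveals the block of vertex $1$, provided every block occurs among those vertices. Hence $nR_G+e^{-cn}$ is at least the Bayes error for vertex $1$ when the blocks of all other vertices are known.

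Condition on block sizes $(1+o(1))n\pi_m$. Let $k,l,t$ attain $I_*$, so that $t\in(0,1)$. Let $Q_k,Q_l$ be the laws of the first row of $\mathbf A$ when vertex $1$ is in block $k$ or block $l$. A direct computation gives
$$\sum Q_k^tQ_l^{1-t}=e^{-(I_*+o(1))\Delta}.$$
Under the law proportional to $Q_k^tQ_l^{1-t}$, the variable $\log(Q_k/Q_l)$ has variance $O(\Delta)$, and has mean $o(\Delta)$ by the optimality of $t$. Chebyshev's inequality gives $\sum\min(Q_k,Q_l)\ge e^{-(I_*+o(1))\Delta}$. The Bayes error is at least $\min(\pi_k,\pi_l)$ times this sum, as required.

For the last assertion, the function $t\mapsto ta+(1-t)b-a^tb^{1-t}$ is concave and vanishes at $0$ and $1$. It is therefore at most twice its value at $1/2$, which gives the bound $(\sqrt a-\sqrt b)^2$. If $\max B_{kl}<4\min B_{kl}$, it follows that $I_*<\min B_{kl}\le\delta_-$. ∎
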